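# A SHORT PROOF OF FLETCHER'S RECOVERY THEOREM FOR SPARSE HESSIAN MATRICES WITHOUT FILL-IN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fletcher's sparse positive definite update [*SIAM J. Optim.*, 5 (1995), pp. 192–218] depends on recovering a sparse symmetric matrix from those elements of its inverse that lie in the sparsity pattern. His theorem gives the $LDL^T$ factors of this matrix when the pattern has no fill-in and the Markowitz submatrices of the data are positive definite. A short proof is given under the same assumptions. Existence and uniqueness both follow from one triangular identity, by inspecting the last incorrect element in one case and the first incorrect column in the other. No partitioned inverse, completion theorem, convexity argument or Cholesky factorization theorem is needed, and uniqueness holds among all nonsingular symmetric matrices with the pattern. The variational characterisation of the update is also proved, by a known method.

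**Key words.** sparse matrix update, positive definite completion, fill-in, projected inverse

**AMS subject classifications.** 65K, 90C, 15A83

## 1. Background and introduction.

A quasi-Newton method for minimizing a function of $n$ variables maintains a symmetric positive definite approximation $B^{(k)}$ to the Hessian matrix (written $B^{(k)}>0$), with inverse $H^{(k)}$. If a step $\delta$ changes the gradient by $\gamma$, then the next approximation $B$ is made to satisfy $B\delta=\gamma$. In a large problem $B$ should also inherit the known zeros of the Hessian.

In the notation of Fletcher [8], let $\mathcal S$ be a symmetric set of off-diagonal index pairs and let $\mathcal S^\perp$ be its complement. For an $n\times n$ matrix $M$ define

$$
\mathcal G(M)_{ij}=\begin{cases}0 & (i,j)\in\mathcal S,\\ M_{ij} & (i,j)\in\mathcal S^\perp,\end{cases} \tag{1.1}
$$

and call $M$ *sparse* if $\mathcal G(M)=M$. Toint [16] gave a sparse update of least Frobenius norm, which may lose positive definiteness. Fletcher instead minimizes $\psi(H^{(k)}B)$ over positive definite matrices, where

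$$
\psi(A)=\operatorname{trace}(A)-\ln\det(A) \tag{1.2}
$$

is the function of Byrd and Nocedal [3].

There are two theorems in [8]. Theorem 2.1 is a first order condition, which specifies $\mathcal G(B^{-1})$ in terms of a vector of multipliers. To use it, one must solve

$$
\mathcal G(B^{-1})=\mathcal G(H) \tag{1.3}
$$

for a sparse matrix $B$, given the elements $\mathcal G(H)$ of a symmetric matrix $H$ that may be indefinite. Theorem 3.1 of [8] does this explicitly. It is the harder of the two results and is the main subject of this paper.

That theorem assumes that Gaussian elimination causes no fill-in. With

$$
J_i=\{\,j\ge i:\ (j,i)\in\mathcal S^\perp\}, \tag{1.4}
$$

step $i$ of the elimination acts on the positions $J_i\times J_i$, so the assumption, (1.23) in [8], is that

$$
J_i\times J_i\subseteq\mathcal S^\perp,\qquad i=1,2,\dots,n. \tag{1.5}
$$

Up to reordering, these are the chordal patterns (Rose [13]).

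Equation (1.3) has a long history. It arises in the covariance selection problem of Dempster [4]. Dym and Gohberg [6] solve it for band matrices by means of triangular factors, and Grone, Johnson, Sá, and Wolkowicz [9] prove existence and uniqueness of a positive definite solution for chordal patterns with positive definite clique submatrices. Johnson and Lundquist [11] express the solution in terms of inverses of small submatrices. Vandenberghe and Andersen [17] survey the subject.

The closest treatment to the present one is that of Andersen, Dahl, and Vandenberghe [1, §4]. They obtain Fletcher's formulae very quickly from the relation $B^{-1}L=L^{-T}D^{-1}$, whose use goes back to Takahashi, Fagan, and Chen [15] and Erisman and Tinney [7]. However, their derivation starts from three facts established elsewhere: the data have a positive definite completion, the completion of largest determinant has a sparse inverse, and this inverse has sparse Cholesky factors.

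It is shown in §3 that the same relation proves the whole theorem without any of these facts, which then follow as corollaries. The contribution is the proof, and in particular a uniqueness argument that requires no factorization of a competing solution. The variational result is proved first, in §2, so that the theorems are numbered as in [8], but §3 does not depend on it. Earlier proofs are compared in §4.

## 2. The variational problem.

Assumption (1.5) is not required in this section, and no novelty is claimed for the method. Symmetry and sparsity are built into the underlying space, following the coordinate-free approach of Güler, Gürtuna, and Shevchenko [10]. The expansion (2.3) is the usual one for the log-determinant divergence (see, for example, [5]).

THEOREM 2.1. *Let $B^{(k)}>0$ and let $B$ be feasible in the problem*

$$
\underset{B>0}{\text{minimize}}\quad\psi(H^{(k)}B)\qquad\text{subject to}\quad B^T=B,\quad B\delta=\gamma,\quad \mathcal G(B)=B. \tag{2.1}
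$$

*Then $B$ is a solution if and only if there exists $\lambda\in\mathbb R^n$ such that*

$$
\mathcal G(B^{-1})=\mathcal G(H^{(k)}+\lambda\delta^T+\delta\lambda^T), \tag{2.2}
$$

*in which case it is the only solution.*

*Proof.* Give the sparse symmetric matrices the inner product $\operatorname{trace}(MF)$, and let $\mathcal U$ be the subspace of matrices $\mathcal G(\lambda\delta^T+\delta\lambda^T)$. The inner product of such a matrix with a sparse symmetric $F$ is $2\lambda^TF\delta$. Thus $\mathcal U^\perp$ is defined by $F\delta=0$, and the feasible matrices are those $B+F>0$ with $F\in\mathcal U^\perp$.

Put $R=\mathcal G(B^{-1}-H^{(k)})$, so that (2.2) means $R\in\mathcal U$. If $B+F$ is feasible and $\mu_j>-1$ are the eigenvalues of $B^{-1/2}FB^{-1/2}$, then

$$
\psi(H^{(k)}(B+F))-\psi(H^{(k)}B)=-\operatorname{trace}(RF)+\sum_{j=1}^n\bigl(\mu_j-\ln(1+\mu_j)\bigr). \tag{2.3}
$$

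If $R\in\mathcal U$, the first term vanishes and the sum is positive unless $F=0$, so $B$ is the unique solution. If $R\notin\mathcal U$, some $F\in\mathcal U^\perp$ has $\operatorname{trace}(RF)>0$. For small $t>0$ the matrix $B+tF$ is then feasible and changes the objective by $-t\operatorname{trace}(RF)+O(t^2)<0$. □

## 3. Recovery of $B$ from $\mathcal G(H)$.

The $i$th *Markowitz submatrix* $H_i$ is the principal submatrix of $H$ with indices in $J_i$. Under (1.5) all its elements are present in $\mathcal G(H)$. Let $H_{[i]}^+$ be the $n\times n$ matrix that holds $H_i^{-1}$ in the positions $J_i\times J_i$ and is zero elsewhere, and let $e_i$ be the $i$th coordinate vector.

THEOREM 3.1. *Let* (1.5) *hold, and let $H$ be a symmetric matrix whose Markowitz submatrices $H_1,\dots,H_n$ are positive definite. Define $D=\operatorname{diag}(d_i)$ and $L=[\,l_1\ \cdots\ l_n\,]$ by*

$$
d_i=e_i^TH_{[i]}^+e_i,\qquad l_i=H_{[i]}^+e_i/d_i. \tag{3.1}
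$$

*Then $L$ is sparse and unit lower triangular, and $B=LDL^T$ is a sparse positive definite solution of* (1.3). *No other nonsingular sparse symmetric matrix solves* (1.3).

*Proof.* The vector $w_i=H_{[i]}^+e_i$ is the unique $w$ such that

$$
w=0\ \text{ outside } J_i,\qquad Hw=e_i\ \text{ on } J_i. \tag{3.2}
$$

Its $i$th component $d_i$ is a diagonal element of $H_i^{-1}$ and so is positive. Hence $L$ is sparse and unit lower triangular, $B>0$, and $B=\sum d_il_il_i^T$ is sparse by (1.5). The vector $u_i=L^{-T}e_i$ has $i$th component one and all later components zero. Therefore

$$
Bu_i=LDe_i=w_i,\qquad u_i=e_i\ \text{ on } J_i. \tag{3.3}
$$

*Existence.* Let $Z=B^{-1}-H$. By (3.2) and (3.3), $Zw_i=u_i-Hw_i$ vanishes on $J_i$ for every $i$. If $\mathcal G(Z)\ne0$, choose $(j,i)\in\mathcal S^\perp$ with $Z_{ji}\ne0$ and $i+j$ as large as possible. By symmetry we may take $j\ge i$, so that $j\in J_i$. For $k\in J_i$ with $k>i$, the pair $(j,k)$ lies in $\mathcal S^\perp$ by (1.5) and has a larger sum, so $Z_{jk}=0$. Thus $0=(Zw_i)_j=Z_{ji}d_i$, a contradiction.

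*Uniqueness.* Let $C\ne B$ be a nonsingular sparse symmetric solution, and let $f=(B-C)e_i$ be the first nonzero column of $B-C$. By symmetry and sparsity, $f$ vanishes outside $J_i$. Since the earlier columns are zero, $(B-C)u_i=f$, and (3.3) gives

$$
C^{-1}(w_i-f)=u_i. \tag{3.4}
$$

By (1.5), $C^{-1}$ agrees with $H$ on $J_i\times J_i$. Hence the rows of (3.4) in $J_i$ show that $w_i-f$ also satisfies (3.2). Thus $f=0$, a contradiction. □

This gives every assertion of Theorem 3.1 in [8]. As there, neither positive definiteness of $H$ nor the existence of a positive definite completion is assumed. The elements of $B^{-1}$ missing from the data, which Fletcher constructs during his proof, are also supplied by (3.3). Row $j$ of $B^{-1}w_i=u_i$ reads

$$
(B^{-1})_{ji}=-\sum_{k\in J_i,\ k>i}(B^{-1})_{jk}L_{ki},\qquad j>i, \tag{3.5}
$$

which is the recurrence of [7] and [15].

Positive definiteness of $H_i$ has been used only to ensure that $H_i$ is nonsingular and $d_i>0$. If (1.5) holds, each $H_i$ is nonsingular and each $d_i\ne0$, then the same proof shows that $LDL^T$ is the unique nonsingular sparse symmetric solution, over any field.

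The three facts mentioned in §1, which are known from [9] and [13], can now be deduced. A *completion* of $\mathcal G(H)$ is a symmetric matrix $X$ with $\mathcal G(X)=\mathcal G(H)$.

COROLLARY 3.2. *Let* (1.5) *hold.*

(i) *If $H$ is symmetric and every $H_i>0$, then $\mathcal G(H)$ has a positive definite completion.*

(ii) *In that case exactly one positive definite completion has largest determinant, and its inverse is sparse.*

(iii) *Every sparse $C>0$ has factors $C=LDL^T$ with $L$ sparse and unit lower triangular and $D>0$ diagonal.*

*Proof.* For (i) take $B^{-1}$. If $X>0$ is any completion, then $\operatorname{trace}(BX)=\operatorname{trace}(BB^{-1})=n$ because $B$ is sparse. The arithmetic-geometric mean inequality for the eigenvalues of $B^{1/2}XB^{1/2}$ gives $\det(BX)\le1$, with equality only if $X=B^{-1}$. This proves (ii). For (iii) apply the theorem with $H=C^{-1}$; uniqueness gives $C=B$. □

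The two theorems together justify Fletcher's method of computing the update when (1.5) holds. For each $\lambda$ such that $H^{(k)}+\lambda\delta^T+\delta\lambda^T$ has positive definite Markowitz submatrices, (3.1) defines a matrix $B(\lambda)$. If $B(\lambda)\delta=\gamma$ then $B(\lambda)$ solves (2.1), and if (2.1) has a solution then it arises in this way.

## 4. Comparison and discussion.

Simplicity is partly a matter of judgement, so it is useful to set out what the other proofs known to me require.

Fletcher [8] first proves a lemma on bordering the inverse of a $3\times3$ block matrix, using Schur complement identities. He then applies it, after a permutation, in an induction that constructs the dense inverse of every reduced matrix. Proofs along a clique tree, such as the recent one of Metya [12, Proposition 3.1], also give uniqueness among nonsingular symmetric matrices. They likewise use a block inverse lemma, and need the clique tree as well. The proof in §3 partitions no inverse and evaluates no element of $B^{-1}$ outside the pattern.

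Ben-David and Rajaratnam [2, Propositions 3.1 and 3.3] fill in the missing elements by a recurrence equivalent to (3.5), and verify positive definiteness at each stage by a Schur complement. The result is connected with sparsity of the inverse through the theory of directed Gaussian models and Corollary 3.2(iii). In §3, positive definiteness and sparsity are immediate from the definition of $B$.

The route through [1] and [9] requires all three parts of Corollary 3.2 before the formulae (3.1) are reached. Another variational route is offered by Schäfer, Katzfuss, and Owhadi [14, Theorem 2.1]. For positive definite $H$ they obtain the columns $d_i^{1/2}l_i$ by minimizing a Kullback–Leibler divergence over sparse triangular factors, and they trace these columns to earlier work of Vecchia, Kaporin, and Kolotilina and Yeremin. The natural passage from that result to (1.3) uses Corollary 3.2(iii), a stationarity condition and strict convexity. Both routes give uniqueness among positive definite matrices only.

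The existence half of §3 owes most to earlier work, since it amounts to applying the recurrence of [7] and [15] to the error $B^{-1}-H$. Even with that step in hand, the usual way to finish would be to factorize a second solution, prove that its factors do not fill in, and identify them with (3.1). Equation (3.4) removes this part of the work, because the second solution is simply applied to a vector $u_i$ belonging to the first. I do not know of an earlier use of this argument for the problem. The whole proof then needs only (3.2), (3.3) and two extremal choices of index.

Finally, the construction does not extend to arbitrary patterns. For a pattern that is not chordal, positive definiteness of all fully specified principal submatrices does not ensure a positive definite completion [9]. When such a completion does exist, (1.3) still has a unique sparse positive definite solution [4], [9], but it is not in general given by (3.1).

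## REFERENCES

[1] M. S. Andersen, J. Dahl, and L. Vandenberghe, *Logarithmic barriers for sparse matrix cones*, Optim. Methods Softw., 28 (2013), pp. 396–423; arXiv:1203.2742.

[2] E. Ben-David and B. Rajaratnam, *Positive definite completion problems for directed acyclic graphs*, arXiv:1201.0310.

[3] R. H. Byrd and J. Nocedal, *A tool for the analysis of quasi-Newton methods with application to unconstrained minimization*, SIAM J. Numer. Anal., 26 (1989), pp. 727–739.

[4] A. P. Dempster, *Covariance selection*, Biometrics, 28 (1972), pp. 157–175.

[5] I. S. Dhillon and J. A. Tropp, *Matrix nearness problems with Bregman divergences*, SIAM J. Matrix Anal. Appl., 29 (2007), pp. 1120–1146.

[6] H. Dym and I. Gohberg, *Extensions of band matrices with band inverses*, Linear Algebra Appl., 36 (1981), pp. 1–24.

[7] A. M. Erisman and W. F. Tinney, *On computing certain elements of the inverse of a sparse matrix*, Comm. ACM, 18 (1975), pp. 177–179.

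[8] R. Fletcher, *An optimal positive definite update for sparse Hessian matrices*, SIAM J. Optim., 5 (1995), pp. 192–218.

[9] R. Grone, C. R. Johnson, E. M. Sá, and H. Wolkowicz, *Positive definite completions of partial Hermitian matrices*, Linear Algebra Appl., 58 (1984), pp. 109–124.

[10] O. Güler, F. Gürtuna, and O. Shevchenko, *Duality in quasi-Newton methods and new variational characterizations of the DFP and BFGS updates*, Optim. Methods Softw., 24 (2009), pp. 45–62.

[11] C. R. Johnson and M. Lundquist, *Local inversion of matrices with sparse inverses*, Linear Algebra Appl., 277 (1998), pp. 33–39.

[12] N. Metya, *Maximum likelihood degrees via one-edge chordal completion*, arXiv:2610.19669, 2026.

[13] D. J. Rose, *Triangulated graphs and the elimination process*, J. Math. Anal. Appl., 32 (1970), pp. 597–609.

[14] F. Schäfer, M. Katzfuss, and H. Owhadi, *Sparse Cholesky factorization by Kullback–Leibler minimization*, SIAM J. Sci. Comput., 43 (2021), pp. A2019–A2046; arXiv:2004.14455.

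[15] K. Takahashi, J. Fagan, and M.-S. Chen, *Formation of a sparse bus impedance matrix and its application to short circuit study*, in Proc. 8th PICA Conference, Minneapolis, 1973.

[16] Ph. L. Toint, *On sparse and symmetric matrix updating subject to a linear equation*, Math. Comp., 31 (1977), pp. 954–961.

[17] L. Vandenberghe and M. S. Andersen, *Chordal graphs and semidefinite optimization*, Found. Trends Optim., 1 (2015), pp. 241–433.
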